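\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\life}{\mathrm{life}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Planning in Nearly Linear Time When a Single Policy Is Approximately Homomorphic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State aggregation preserves optimal policies when the encoding matrix reproduces the transitions of every policy exactly. Otherwise, the usual guarantees lose the encoding error multiplied by a power of the horizon. We show that neither exactness nor a condition on every policy is needed for fast and accurate planning. Given any Markov Decision Process (MDP) and any encoding matrix with $m$ rows, our algorithm returns a policy that is as good, up to $\epsilon$, as every policy whose $\tau$-step transitions are encoded with error at most a constant $\theta<1$. The encoding error causes no loss of performance. The running time is the size of the sparse input times a polynomial in $m$, $\tau$ and the logarithms of the input size, the horizon and $1/\epsilon$. In particular, the MDP is solved to high accuracy as soon as one optimal policy is coarsely encoded, whatever the other policies do. If that policy leaves all small sets of states quickly, no encoding matrix has to be supplied.
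\end{abstract}

\section{Introduction}

The purpose of state aggregation is to let a small abstract model determine the cost of solving a large MDP. Without such structure, value iteration needs a number of sweeps proportional to the horizon $1/(1-\gamma)$. Interior point methods depend only logarithmically on the horizon, but their bound $\tilde O(|\cS|^2|\cA|+|\cS|^{2.5})$ \cite{brand} is far from linear for sparse models.

Work on aggregation follows two lines. The first replaces the MDP by an abstract model, as with MDP homomorphisms \cite{ravindran}. Zhao et al.\ \cite{zhao} relax this notion by keeping the policy on the ground states and aggregating only the Markov chain that it induces. Their sufficient condition for optimal policy equivalence asks the row space of an encoding matrix to contain all transition vectors. When it fails, they maximize an abstract value minus an error term divided by $1-\gamma$. They leave two difficulties open: the condition is restrictive, and without it the optimal policy may be missed.

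The second line uses abstract models to accelerate computations on the ground MDP. It includes adaptive aggregation \cite{bc} and methods for nearly decomposable chains \cite{khalil}. Akian et al.\ \cite{akian} exploit a state that is reached quickly under all policies. Lee et al.\ \cite{ddvi} remove several slow modes in policy evaluation. For control they remove one mode, the improved rate is asymptotic, and the greedy policies remain those of ordinary value iteration. Guarantees that concern a single comparison policy go back to Kakade and Langford \cite{kl}, who compete with any policy covered by a given distribution, at a cost polynomial in the horizon and in $1/\epsilon$.

This paper proves a single-policy guarantee whose cost is nearly linear in the input and polylogarithmic in both the horizon and $1/\epsilon$ (Theorems \ref{main} and \ref{cover}). No assumption is made on the MDP. It may, for example, have policies with $|\cS|$ closed classes, which admit no aggregation at all. To our knowledge, such a guarantee was not known even for one abstract state.

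The algorithm builds an accurate abstraction of its own. At each abstract value function, either a short lookahead already matches the comparison policy, or that policy can circulate for a long time at no cost. In the second case we construct a way of acting under which many states forget their origin, and these states form a new aggregate. The construction adapts the cut-matching game of Khandekar, Rao and Vazirani \cite{krv}, with an entropy potential as in \cite{kkov}. The outer loop combines column generation, conservative updates \cite{kl}, and a doubling argument in the spirit of rescaling methods for linear programming \cite{chubanov}.

Section \ref{s2} fixes the setting and states the results. Section \ref{s3} constructs new aggregates. Section \ref{s4} gives the algorithm and its analysis. Section \ref{s5} discusses examples, and Section \ref{s6} concludes. Inequalities between vectors are entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum absolute row sum, and $z\one_E$ for the vector $z$ set to zero outside $E$.

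\section{Technical Preliminaries}\label{s2}

\subsection{Markov Decision Process}

Let $(\cS,\cA,P,\gamma,r)$ be a finite MDP with rewards in $[0,1]$. Let $N$ be the number of nonzero transition probabilities, and put $\Gamma=1/(1-\gamma)$. A stationary, possibly randomized policy $\pi$ has transition matrix $P^\pi$, value $V^\pi$ and performance $J(\pi)=\xi^\top V^\pi$, where $\xi$ is the initial distribution. We count operations in real arithmetic, including elementary functions and random sampling.

We read discounting as killing the process with probability $1-\gamma$ after each action. We add an action \emph{quit}, which pays nothing and kills the process. Since $r\ge0$, replacing it by any other action does not lower the value of a policy.

A \emph{flow} is a vector $x\ge0$ indexed by state-action pairs. Its net source is
\[
(Bx)(s')=\sum_a x(s',a)-\gamma\sum_{s,a}P(s'\mid s,a)\,x(s,a).
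\]
For the policy $\pi_x(a\mid s)\propto x(s,a)$, the Bellman equation gives the first relation below. Summing the entries of $Bx$ gives the second:
\begin{equation}\label{flow}
r^\top x=(Bx)^\top V^{\pi_x},\qquad \|x\|_1\le\Gamma\,\one^\top Bx .
\end{equation}

An \emph{option} \cite{options} is a rule for acting and stopping, possibly randomized and history dependent. It has an expected reward $R(s)$ and a substochastic matrix $X(s,s')$ of stopping probabilities. Started from a measure $\alpha$, its expected action counts form a flow $\Phi\alpha$, linear in $\alpha$, with
\[
B\Phi\alpha=\alpha-X^\top\alpha,\qquad r^\top\Phi\alpha=R^\top\alpha .
\]

\subsection{Encoding Markov Chains and Covered Policies}

An encoding matrix $P_\nu$ has $m$ rows, each a distribution on $\cS$. The encoding Markov chain of \cite{zhao} replaces $P^\pi$ by a matrix of the form $CP_\nu$. We allow a lag $\tau\ge1$ and any real matrix $C$.

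\begin{definition}[Encoding Error]
$\err_\tau(\pi,\nu)=\min_C\|(\gamma P^\pi)^\tau-CP_\nu\|_\infty$.
\end{definition}

The sufficient condition of \cite{zhao} says that $\err_1(\pi,\nu)=0$ for all $\pi$. At the other extreme, $C=0$ always gives error $\gamma^\tau$.

\begin{theorem}[Planning with a Coarse Encoding Matrix]\label{main}
A randomized algorithm, given an MDP, $\xi$, $P_\nu$, $\tau$ and $\theta,\epsilon\in(0,1)$, uses
\[
N\cdot\poly\Big(m,\ \tau,\ \frac1{1-\theta},\ \log\frac{2N\Gamma}{\epsilon}\Big)
\]
operations and returns a stationary policy $\hat\pi$. With probability at least $1-\epsilon$,
\[
J(\hat\pi)\ge J(\pi)-\epsilon\quad\text{for every $\pi$ with }\err_\tau(\pi,\nu)\le\theta .
\]
\end{theorem}

If one optimal policy has error at most $\theta$, then uniform $\xi$ and accuracy $\epsilon/|\cS|$ give $\|V^*-V^{\hat\pi}\|_\infty\le\epsilon$. The policy $\hat\pi$ need not have a small encoding error itself.

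We derive Theorem \ref{main} from a statement about a form of Doeblin's condition. For a substochastic matrix $K$ and a set $E$, let $K_E$ be the principal submatrix on $E$, and put $\life_K(E)=\|\sum_{t\ge0}K_E^t\|_\infty$. This is the largest expected time spent in $E$ before leaving it or being killed. Survival probabilities decrease with time, so
\begin{equation}\label{surv}
\|K_E^t\|_\infty\le\life_K(E)/(t+1).
\end{equation}

\begin{definition}[Covered Policy]
Let $\mu$ be a distribution on $\cS$ and $\kappa$ a positive integer. A policy $\pi$ is \emph{$(\mu,\kappa)$-covered} if $\life_{\gamma P^\pi}(E)\le\kappa$ whenever $\mu(E)\le1/\kappa$. Let $V^\circ(s)$ be the supremum of $V^\pi(s)$ over the covered policies, or $0$ if there are none.
\end{definition}

\begin{theorem}[Competing with Covered Policies]\label{cover}
A randomized algorithm, given an MDP, $\xi$, $\mu$, $\kappa$ and $\epsilon\in(0,1)$, uses $N\cdot\poly(\kappa,\log(2N\Gamma/\epsilon))$ operations and returns a stationary policy $\hat\pi$. With probability at least $1-\epsilon$, $J(\hat\pi)\ge\xi^\top V^\circ-\epsilon$.
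\end{theorem}

\begin{proof}[Proof of Theorem \ref{main} from Theorem \ref{cover}]
There are weights $\lambda\ge0$ with $\|\lambda\|_1\le2m$ such that $|v(s)|\le\lambda(s)\|v\|_1$ for all $s$ and all $v$ in the row space of $P_\nu$. Overestimates of the $\ell_1$ Lewis weights have this property and can be computed in $|\cS|\,\poly(m,\log|\cS|)$ operations \cite{lewis}. Put $\mu=\lambda/\|\lambda\|_1$ and $\kappa=\lceil8m\tau/(1-\theta)\rceil$.

Suppose $\err_\tau(\pi,\nu)\le\theta$. Each row of $(\gamma P^\pi)^\tau$ is within $\ell_1$ distance $\theta$ of some $v$ in the row space, and $\|v\|_1\le2$. If $\mu(E)\le1/\kappa$, that row gives $E$ mass at most $\theta+4m\mu(E)\le(1+\theta)/2$. Hence $\life_{\gamma P^\pi}(E)\le2\tau/(1-\theta)\le\kappa$, and $\pi$ is covered.
\end{proof}

\subsection{Parameters and Reductions}

The rest of the paper proves Theorem \ref{cover}. Averaging $\mu$ with the uniform distribution and doubling $\kappa$ keeps every covered policy covered. We therefore assume $\mu\ge1/(2|\cS|)$.

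Put $L=\lceil c\ln(2\kappa N\Gamma/\epsilon)\rceil$ for a large absolute constant $c$. A number is \emph{moderate} if it is at most $(\kappa L)^{O(1)}$. A computation is \emph{cheap} if it takes $N$ times a moderate number of operations. The symbol $\negl$ stands for $e^{-L}(\kappa LN\Gamma/\epsilon)^{O(1)}$. No implied constant depends on $c$. We may thus fix $c$ so that $e^{L/2}$ exceeds each of the finitely many polynomials in $\kappa,L,N,\Gamma,1/\epsilon$ that occur.

We use the ellipsoid method in the following form.

\begin{lemma}[Accuracy Certificates \cite{nor}]\label{cert}
Let $\mathcal W$ be the ball of radius $e^L$ about the origin of a $k$-dimensional Euclidean space. Suppose an oracle answers each query $w_j\in\mathcal W$ with an arbitrary vector $g_j$ of norm at most $e^L$. With $O((k+1)^2L)$ queries and $\poly(k,L)$ further operations, one obtains weights $\lambda_j\ge0$ of sum one such that
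$\sum_j\lambda_j\langle g_j,w_j-w\rangle\le e^{-L}$ for all $w\in\mathcal W$.
\end{lemma}

Let $c_0>0$ be the least value of $\Pr[Z\ge1,Z'\le-1]$ over jointly Gaussian standard variables with correlation at most $0.95$. Define
\begin{gather*}
h=4\kappa L+1,\quad \Lambda=\kappa h,\quad \ell=30L,\quad
\sigma=\frac1{72\Lambda\ell^4},\quad \delta=\frac{\sigma}{\Lambda\ell},\\
\chi=\frac{c_0\sigma}{2\Lambda},\quad \eta=\frac\delta{16},\quad
T=\Big\lceil\frac{4L}\eta\Big\rceil,\quad n_0=\Big\lceil\frac{384L^3}{\chi}\Big\rceil .
\end{gather*}
Let $q$ be the query bound of Lemma \ref{cert} for $k=4LT$, and define
\[
\omega=\frac{\eta}{4q},\quad M=\Big\lceil\frac{10Ln_0}{\omega\chi}\Big\rceil,\quad
\bar M=2\Lambda M,\quad H=17hML .
\]
All these numbers and their reciprocals are moderate. What matters is that $\delta$, $\chi$ and $n_0$ are fixed before $M$.

\begin{lemma}[Blocks]\label{blocks}
For every covered policy $\pi$ there is an option, called a \emph{block}, that takes between $1$ and $h$ actions and has the following properties. Its stopping matrix $Y$ satisfies $Y(s,\cdot)\le\Lambda\mu$ and $\|Y\|_\infty\le\gamma$. Its reward $\tilde r$ satisfies $(I-Y)^{-1}\tilde r\ge V^\pi-\negl$.
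\end{lemma}

\begin{proof}
Let $E_s=\{s':\sum_{t=1}^h(\gamma P^\pi)^t(s,s')>\Lambda\mu(s')\}$. Then $\mu(E_s)\le h/\Lambda=1/\kappa$. From $s$, follow $\pi$ and stop at the first time $t\ge1$ outside $E_s$. If this has not happened by time $h-1$, quit. The bounds on $Y$ follow directly. By \eqref{surv}, $2\kappa-1$ consecutive transitions stay in $E_s$ with probability at most $1/2$. Since $h-2\ge2L(2\kappa-1)$, the block quits with probability at most $4^{-L}$. Thus $V^\pi\le\tilde r+YV^\pi+4^{-L}\Gamma$, which gives the last claim.
\end{proof}

Finally, replace each state by $\lceil4/\delta\rceil$ copies, let each transition choose a copy uniformly, and divide $\mu$ and $\xi$ evenly among the copies. This multiplies $N$ by a moderate factor and ensures
\begin{equation}\label{atoms}
\mu(s)\le\delta/4\quad\text{for all }s .
\end{equation}
We lift $V^\circ$, the covered policies and their blocks by ignoring the labels of the copies. Lemma \ref{blocks} remains true, and it is the only property of covered policies used below. Summing over copies maps flows and their net sources back to the original MDP.

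\section{Constructing an Accurate Encoding Markov Chain}\label{s3}

The algorithm maintains an \emph{exit option} $(\Phi,X,R)$ and a subspace $\cU\subseteq\mathbb R^{\cS}$ that almost contains the rows of $X$. Thus $\cU$ serves as the row space of an accurate encoding matrix for this option. The \emph{defect} is the largest $\ell_1$ distance from a row of $X$ to $\cU$. The \emph{idle probability} is the largest probability, over starting states, that the option takes no action. In this section we assume that $R$ is known and that products with $X$, $X^\top$ and $\Phi$ are cheap.

Fix an abstract value function $w\in\cU$ with $\|w\|\le e^L$, and put
\[
F=R+Xw,\qquad \val_w(y)=r^\top y-w^\top By .
\]
Note that $\|F\|_\infty\le2e^L$. A \emph{plan} from a measure $\alpha$ takes at most $H$ actions and then runs the exit option. Let $y$ be its whole flow, including the exit option. Let $\beta$ be the measure from which it starts the exit option, so that $By=\alpha-X^\top\beta$. The \emph{payoff} of the plan is its reward before exiting plus $\beta^\top F$. This equals $\val_w(y)+\alpha^\top w$. Its \emph{gain} is
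\[
\gain=\text{payoff}-\alpha^\top F=\val_w(y-\Phi\alpha).
\]
Backward induction cheaply computes the best payoff $W(s)\ge F(s)$ from each state, together with a \emph{greedy plan} attaining it.

We are also given a partition of $\cS$ into at most $\ell$ sets, called \emph{levels}.

\subsection{Value Structure of Covered Policies}

Let $S_0,S_1,\dots$ be the states at the ends of successive blocks, and let $D\subseteq\cS$. A \emph{link} in a level $G$ is a pair $t<t'$ of successive visits of this chain to $G$ such that $t'\le\min(t+\ell,M)$ and $S_0,\dots,S_{t'}\in D$.

\begin{lemma}\label{dich}
For every covered policy $\pi$, either $W\ge V^\pi-\negl$, or there are a set $D$ and a level $G$ with the following properties.
\begin{enumerate}
\item From each $s\in D$, some plan of gain at least $-e^{-L}$ begins by running blocks until it has run $M$ of them or one of them ends outside $D$.
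\item From the measure $\mu\one_{G\cap D}$, the expected number of links in $G$ is at least $2\sigma M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Charge a fee $u\ge0$ per block, and let $U_u$ solve the optimal stopping equation
\[
U_u=\max(F,\ \tilde r-u+YU_u).
\]
Since $\|Y\|_\infty<1$, the solution is unique, continuous in $u$ and nonincreasing in $u$. The sets $D_u=\{U_u>F\}$ are therefore decreasing and right-continuous in $u$, and they are empty for large $u$. Let $u$ be the least fee with $\life_Y(D_u)\le2M$.

The value $U_u$ is attained by running blocks while in $D_u$. By \eqref{surv}, this lasts more than $16ML$ blocks with probability at most $2^{-4L}$. Also $0\le U_u-F\le5e^L$. Truncating the rule and waiving the fees gives a plan with at most $16ML$ blocks and payoff at least $U_u-e^{-L}$. If $u=0$, then $U_0\ge(I-Y)^{-1}\tilde r$, and Lemma \ref{blocks} gives the first alternative.

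Suppose $u>0$. For all $u'$ slightly below $u$, the set $D_{u'}$ equals one set $D$, and $\life_Y(D)>2M$. By continuity, $U_u=\tilde r-u+YU_u$ on $D$. Hence running up to $M$ blocks while in $D$, and then collecting $U_u$, yields at least $U_u(s)\ge F(s)$. Appending the truncated rule proves property 1, since $H=17hML$.

Start the chain at a state attaining $\life_Y(D)$, and let $p$ be the probability that $S_0,\dots,S_M\in D$. Then $\life_Y(D)\le M+p\,\life_Y(D)$, so $p\ge1/2$. On this event, any $\ell+1$ consecutive times in $\{1,\dots,M\}$ contain a link in some level. So at least $M/(3\ell)$ links start at positive times. Count the couples of such links that lie in the same level, the second starting no earlier than the first. By Cauchy--Schwarz there are at least $M^2/(18\ell^3)$ couples on this event.

Let $e_G$ be the expectation in property 2. The law of $S_i$ is at most $\Lambda\mu$ for $i\ge1$. By the Markov property at the start of the first link, the expected number of couples is at most $M\Lambda\sum_Ge_G$. Thus some level has $e_G\ge M/(36\Lambda\ell^4)=2\sigma M$.
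\end{proof}

\subsection{Making Many States Forget Their Origin}

The algorithm knows neither $\pi$ nor $D$. It searches instead for plans that move back and forth between two sets of states.

Fix a level $G$, put $\alpha=\mu\one_G$, and let $G^+,G^-\subseteq G$ be disjoint. An \emph{alternating plan} is a plan from $\alpha$ that may mark its current state, once at each time up to the start of the exit option. The marks must lie alternately in $G^+$ and $G^-$, beginning with $G^+$. Let $a(s)$ be the expected number of marks at $s$, and put
\[
\varphi(a)=\sum_s\big[a(s)-2(a(s)-\bar M\alpha(s))_+\big]
=\bar M\|\alpha\|_1-\|a-\bar M\alpha\|_1 .
\]
Let $g_0=\alpha^\top(W-F)+e^{-L}$. Call an alternating plan \emph{acceptable} if
\[
\gain\ge-4g_0/\chi\qquad\text{and}\qquad\varphi(a)\ge\chi\bar M/2+1 .
\]

\begin{lemma}\label{alt}
A cheap procedure returns an alternating plan whose decisions depend only on the state, the time and the sign of the next mark. The returned plan is acceptable whenever some alternating plan has $\gain\ge-e^{-L}$ and $\varphi(a)\ge\chi\bar M$.
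\end{lemma}

\begin{proof}
Put $b=4g_0/(\chi\bar M)$. We maximize $\gain+b\varphi(a)$ to within $2b$, using entropy smoothing \cite{nesterov} and conditional gradient steps \cite{fw}. A plan makes at most $2(H+1)$ decisions, each with entropy at most $L$. Let $\mathrm{Ent}$ be the expected sum of these entropies, and let $\zeta=b/(2(H+1)L)$. For $\|p\|_\infty\le b$ put
\[
f(p)=\max_{\text{alternating plans}}\big\{\gain+p^\top(a-\bar M\alpha)+\zeta\,\mathrm{Ent}\big\}.
\]
Backward induction with soft maxima computes $f(p)$ and a maximizing plan of the stated form. Its vector $a$ satisfies $\nabla f(p)=a-\bar M\alpha$.

Changing $p$ by $t$ in the maximum norm changes each soft value by at most $(H+1)t$. Each decision rule then changes by $O(Ht/\zeta)$ in total variation, the law of the trajectory by $O(H^2t/\zeta)$, and $a$ by $O(H^3t/\zeta)$ in $\ell_1$. So $\nabla f$ is $(\Theta/b)$-Lipschitz from $\ell_\infty$ to $\ell_1$ for a moderate $\Theta\ge1$.

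While $p^\top\nabla f(p)+b\|\nabla f(p)\|_1>b$, move $p$ a fraction $1/(4\Theta)$ of the way to $-b\,\mathrm{sign}\nabla f(p)$. Each step lowers $f$ by at least $b/(8\Theta)$. Since $f$ varies by at most $2b(H+1+\bar M)$ on the box, the number of steps is moderate. The final plan satisfies
\[
\gain-b\|a-\bar M\alpha\|_1\ge\gain+p^\top(a-\bar M\alpha)-b\ge f(p)-2b .
\]
Moreover, $f(p)$ is at least $\gain-b\|a-\bar M\alpha\|_1$ for every alternating plan. This proves optimality to within $2b$.

Under the hypothesis, the returned plan has $\gain+b\varphi(a)\ge4g_0-e^{-L}-2b\ge0$. Since $\varphi\le\bar M$, its gain is at least $-b\bar M=-4g_0/\chi$. Since every gain is at most $g_0-e^{-L}$, it has $\varphi(a)\ge\frac34\chi\bar M-2$. This suffices because $\chi\bar M\ge12$.
\end{proof}

We turn an acceptable plan returned by Lemma \ref{alt}, with flow $y$, into a transition rule on $G$. Retain each mark at $s$ independently with probability $\min(1,\bar M\alpha(s)/a(s))$. The expected numbers of retained marks are $a'=\min(a,\bar M\alpha)$. Let $E(s,s')$ be the expected number of times that a retained mark at $s$ has its next retained mark at $s'$. A trajectory with $j$ marks has at least $j-1$ consecutive pairs of opposite signs, and deleting a mark destroys at most two of them. Therefore
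\begin{equation}\label{cross}
\sum_{s,s'\text{ of opposite signs}}E(s,s')\ge\varphi(a)-1\ge\chi\bar M/2 .
\end{equation}

The \emph{relay} of the plan acts from $s\in G$ as follows. With probability $1-a'(s)/(2\bar M\alpha(s))$ it returns $s$ at once. Otherwise it resumes the plan from a retained mark at $s$, whose time is drawn in proportion to its probability, and returns the state of the next retained mark. If the plan starts the exit option first, the relay runs that option and does not return. The matrix of returned states is
\[
K=I+\mathrm{diag}(2\bar M\alpha)^{-1}\big(E-\mathrm{diag}(a')\big)\quad\text{on }G .
\]
The row and column sums of $E$ are at most $a'$. Hence
\begin{equation}\label{relay}
K\one\le\one,\qquad \alpha^\top K\le\alpha^\top,\qquad K(s,s)\ge1/2 .
\end{equation}
From $\alpha$, the relay reproduces disjoint segments of the plan with weight $1/(2\bar M)$. Its flow, including the exit option, is therefore at most $y/(2\bar M)$. Products with $K$ and $K^\top$ take one pass through the $H$ time steps.

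\begin{lemma}[Cut-Matching Game]\label{game}
There is a cheap randomized procedure on $G$ with the following properties, except with probability $\negl$.
\begin{enumerate}
\item If it succeeds, it returns $n\le n_0$ acceptable plans with relay matrices $K_1,\dots,K_n$, a set $\Omega\subseteq G$ with $\mu(\Omega)\ge\delta$, and a state $s_0\in\Omega$. The product $Q=K_n\cdots K_1$ satisfies $\|Q(s,\cdot)-Q(s_0,\cdot)\|_1\le1/4$ for all $s\in\Omega$.
\item It succeeds if $G$ is a level given by the second alternative of Lemma \ref{dich}.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The procedure.} Start with $Q=I$, and write $v_s$ for the rows of $Q$. In each round draw $d=8L^3$ vectors $c_1,\dots,c_d$ with independent standard Cauchy entries. As in \cite{indyk,rr}, form the unit vectors
\[
\phi(s)=d^{-1/2}\big(\cos\langle v_s,c_i\rangle,\ \sin\langle v_s,c_i\rangle\big)_{i\le d}.
\]
This takes $d$ products with $Q$. By the Cauchy characteristic function and Hoeffding's inequality, except with probability $\negl$,
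\begin{equation}\label{feat}
\big|\langle\phi(s),\phi(s')\rangle-e^{-\|v_s-v_{s'}\|_1}\big|\le1/(2L)\quad\text{for all }s,s'\in G .
\end{equation}

Draw $\lceil L/\delta\rceil$ states from $\mu$. For each drawn $s_0\in G$, form the set $\Omega=\{s\in G:\langle\phi(s),\phi(s_0)\rangle>0.8\}$. If $\mu(\Omega)\ge\delta$, stop with success. By \eqref{feat} and $-\ln0.79<1/4$, this set has the required property.

Otherwise make up to $\lceil L/\chi\rceil$ attempts. In each, draw a standard Gaussian vector $Z$, put $G^\pm=\{s\in G:\pm\langle\phi(s),Z\rangle\ge1\}$, and apply Lemma \ref{alt}. At the first acceptable plan, replace $Q$ by $KQ$ and begin a new round. Report failure if no attempt gives an acceptable plan, or if $Q$ is replaced more than $n_0$ times.

\emph{The number of rounds.} Except with probability $\negl$, all pairs satisfy $\langle\phi(s)-\phi(s'),Z\rangle^2\le2L\|\phi(s)-\phi(s')\|^2$. States of opposite signs then have $1-\langle\phi(s),\phi(s')\rangle\ge1/L$. By \eqref{feat}, they satisfy
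\begin{equation}\label{far}
\|v_s-v_{s'}\|_1\ge1/(2L).
\end{equation}
For a subprobability vector $v$, define
\[
\Psi(v)=\sum_s(\mu(s)+v(s))\ln(1+v(s)/\mu(s)).
\]
Then $\Psi\ge0$ and $\Psi(0)=0$. Its second derivative in direction $e$ is $\sum_se(s)^2/(\mu(s)+v(s))\ge\|e\|_1^2/2$. Let $\bar v_s=\sum_{s'}K(s,s')v_{s'}$ be the new rows. Assigning the missing mass of $K(s,\cdot)$ to the zero vector, we get
\begin{align*}
\sum_{s'}K(s,s')\Psi(v_{s'})-\Psi(\bar v_s)
&\ge\frac14\sum_{s'}K(s,s')\|v_{s'}-\bar v_s\|_1^2\\
&\ge\frac1{24}\sum_{s'}K(s,s')\|v_{s'}-v_s\|_1^2 .
\end{align*}
The last step uses the triangle inequality and $K(s,s)\ge1/2$. Sum with weights $\alpha$, and use \eqref{cross}, \eqref{relay} and \eqref{far}. Each replacement lowers $\sum_s\alpha(s)\Psi(v_s)$ by at least $\chi/(384L^2)$. Initially this sum is at most $2\ln(1+1/\min\mu)\le L$. Hence the limit $n_0$ is never exceeded.

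\emph{Success.} Let $G$ and $D$ be as in Lemma \ref{dich}. Call $s,s'\in G$ \emph{close} if $\langle\phi(s),\phi(s')\rangle>0.95$. Suppose the states close to some $s$ have measure at least $\delta$. Then one of them is drawn as $s_0$, except with probability $e^{-L}$. By the triangle inequality all of them lie in the corresponding $\Omega$, and the procedure succeeds.

Suppose there is no such $s$. Since $Y^j(s,\cdot)\le\Lambda\mu$ for $j\ge1$, the expected number of links with close endpoints is at most $M\ell\Lambda\delta=\sigma M$. The other links have expected number at least $\sigma M$. Each of them leads from $G^+$ to $G^-$ with probability at least $c_0$ over $Z$. There are at most $M$ links in all. So with probability at least $c_0\sigma/2\ge\chi$ over $Z$, the expected number of links from $G^+$ to $G^-$ is at least $c_0\sigma M/2$.

For such a $Z$, run the plan of Lemma \ref{dich} from $G\cap D$, and exit at once from $G\setminus D$. Among the states $S_0,\dots,S_M$ visited before leaving $D$, mark each one that has the sign currently required. This makes at least twice as many marks as there are links from $G^+$ to $G^-$. Also $a\le(M+1)\Lambda\alpha\le\bar M\alpha$. Hence $\varphi(a)=\|a\|_1\ge c_0\sigma M=\chi\bar M$, and the gain is at least $-e^{-L}$. Lemma \ref{alt} then returns an acceptable plan. All attempts of a round fail with probability at most $e^{-L}$.
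\end{proof}

\subsection{Updating the Exit Option}

The rows of $Q$ on $\Omega$ agree only to constant accuracy. Repeated returns to $\Omega$ make the encoding error exponentially small, while using only a small fraction of the flow that the plans provide.

\begin{theorem}[Refinement Theorem]\label{refine}
Let $z>0$ satisfy $\|z\|_1\le4\Gamma$, and suppose $z/\mu$ is constant on each level. Except with probability $\negl$, a cheap procedure does one of the following.
\begin{enumerate}
\item It correctly reports that $W\ge V^\circ-\negl$.
\item It returns a level $G$, a set $\Omega\subseteq G$ with $\mu(\Omega)\ge\delta$, the flow $y$ of a plan from $z\one_G$ with gain at least $-\negl$, and a new exit option $(\Phi',X',R')$ with a subspace $\cU'$. The new option equals the old one when started outside $\Omega$, and
\begin{equation}\label{contain}
\Phi'(z\one_\Omega)\le\omega\,(y+\Phi z).
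\end{equation}
The dimension grows by at most $4L$. The defect and the idle probability each grow by at most $e^{-L}$. A product with $X'$, $X'^\top$ or $\Phi'$ requires one product with the corresponding old map and $N(\kappa L)^{O(1)}$ further operations.
\end{enumerate}
\end{theorem}

\begin{proof}
Run Lemma \ref{game} on every level. If every run fails, make report 1. If that report would be false, then some covered policy falls under the second alternative of Lemma \ref{dich}, and some run succeeds.

Suppose the run on $G$ succeeds, with flows $y_1,\dots,y_n$. For $s\in\Omega$, the inequality $\alpha^\top Q\le\alpha^\top$ gives $\mu(s)\ge\mu(\Omega)(Q(s,s)-1/2)$. By \eqref{atoms}, $Q(s,s)\le3/4$. In particular $n\ge1$.

Mix the greedy plan from $\alpha$, with weight $4/(4+\chi)$, and the average of the $n$ acceptable plans, with weight $\chi/(4+\chi)$. The mixture has gain at least $-e^{-L}$, and its flow $y_0$ satisfies $y_0\ge\frac{\chi}{5n_0}\sum_jy_j$. Let $y$ be $y_0$ multiplied by the value of $z/\mu$ on $G$. That value is at most $4\Gamma/\delta$, so $y$ has gain at least $-\negl$.

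\emph{The new option.} One \emph{step} runs the relays $n,\dots,1$ in turn, so its matrix is $Q$. An \emph{excursion} from $\Omega$ draws a deadline uniformly from $\{1,\dots,M\}$ and takes steps until one ends in $\Omega$. If this has not happened by the deadline, it runs the old exit option. From $\Omega$, the new option performs $4L$ excursions and stops. Whenever the old exit option is run, inside a relay or at a deadline, the new option ends with it.

\emph{The flow.} We use the argument behind Kac's return time formula. Start from $\beta_0=\alpha\one_\Omega$. Let $\beta_t$ be the measure after $t$ steps none of which ended in $\Omega$, ignoring the deadline. Induction on the number of terms, using $\alpha^\top Q\le\alpha^\top$, gives $\sum_t\beta_t\le\alpha$. This has three consequences for one excursion. Each relay is started from total measure at most $\alpha$. The measure that misses its deadline is at most $\alpha/M$. The measure that returns is at most $\alpha\one_\Omega$, so the same bounds apply to the next excursion. Hence
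\[
\Phi'(\alpha\one_\Omega)\le4L\Big(\frac1{2\bar M}\sum_jy_j+\frac1M\Phi\alpha\Big)\le\omega\,(y_0+\Phi\alpha)
\]
by the choice of $M$. Scaling gives \eqref{contain}.

\emph{The defect.} Let $A$ be the matrix on $\Omega$ of one completed excursion. Its row $s$ is $Q(s,\cdot)$ times a substochastic matrix that does not depend on $s$. Thus $A=\one u^\top+A_1$, where $u^\top=A(s_0,\cdot)$ and $\|A_1\|_\infty\le1/4$. We have
\[
A^{4L}=A_1^{4L}+\sum_{i=0}^{4L-1}A_1^{\,i}\,\one\,u^\top A^{4L-1-i}.
\]
Form $\cU'$ by adding to $\cU$ the $4L$ vectors $u^\top A^i$, $0\le i<4L$, extended by zero. For $s\in\Omega$, the row $X'(s,\cdot)$ equals $A^{4L}(s,\cdot)$ plus a subprobability mixture of rows of $X$. So the defect grows by at most $4^{-4L}$.

\emph{Idleness and cost.} If the new option takes no action from $s$, then either it makes $4L$ steps from $s$ to $s$, or it runs the old option, which takes no action. The first event has probability at most $(3/4)^{4L}\le e^{-L}$. Finally, the part before the old exit option consists of at most $4LMn_0$ relays. A forward pass collects the total measure handed to the old option and applies that option once. A backward pass evaluates the old option once and uses the result as a terminal payoff. The same backward pass computes $R'$.
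\end{proof}

\section{Policy Optimization and Performance Analysis}\label{s4}

\subsection{Optimizing Policies in the Abstract Space}

Algorithm \ref{alg} keeps a flow $x$ and a vector $z$ with $x\ge\Phi z$. In words, $x$ contains $z(s)$ units of the exit option from each state $s$, and these units may be rerouted. Each query proposes a change $d_j$ of the flow. The imbalance $Bd_j$ is a combination of rows of $X$, so it almost lies in $\cU$. Restoring flow conservation is therefore a problem in dimension $\dim\cU$, which Lemma \ref{cert} solves. We write $\Pi$ for the orthogonal projection onto $\cU$.

\begin{algorithm}[ht]
\caption{Planning by Refinement of the Encoding Chain}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\iota=\epsilon/(2\Gamma)$, $z=\iota\mu$ and $\cU=\{0\}$. Let the exit option be \emph{quit}. Let $x$ be the flow that quits from $\xi+\iota\mu$.
\FOR{$t=1,\dots,T$}
\STATE Take the level sets of $z/\mu$ as levels.
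\STATE Run Lemma \ref{cert} in $\cU$, applying Theorem \ref{refine} at each query $w_j$. In case 1, let $y_j$ be the flow of the greedy plan from $Bx$, and put $d_j=y_j-x$. In case 2, let $y_j$ be the returned flow, and put $d_j=y_j-\Phi(z\one_G)$. Answer the query with $g_j=-\Pi Bd_j$.
\STATE Set $x\leftarrow x+\eta\sum_j\lambda_jd_j$ and $z\leftarrow(1-2\eta)z$.
\STATE Let $p$ be the total weight of the queries in case 1. If $p\le1/2$, take the heaviest query in case 2, adopt its exit option and subspace, and double $z$ on its set $\Omega$.
\ENDFOR
\STATE Sum $x$ over the copies of each state. Return $\pi_x$, with \emph{quit} replaced by any action.
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis and Performance Guarantee}

\begin{proof}[Proof of Theorem \ref{cover}]
There are at most $qT$ calls to Theorem \ref{refine}. We assume that all of them behave as stated, which fails with probability $\negl\le\epsilon$. The computation is cut off if it exceeds the time bound.

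\emph{Invariants.} We show by induction that after $t$ iterations:
\begin{enumerate}
\item[(a)] $x\ge\Phi z$;
\item[(b)] $\|Bx-\xi-\iota\mu\|_1\le t\cdot\negl$;
\item[(c)] $\dim\cU\le4Lt$, and the defect and the idle probability are at most $te^{-L}$.
\end{enumerate}
These hold at the start, and Theorem \ref{refine} preserves (c).

The invariants imply the hypotheses of Theorem \ref{refine}. By (b), $Bx\ge0$ and $\|Bx\|_1\le2$, so $\|x\|_1\le2\Gamma$. By (a) and (c), $\|z\|_1\le2\|\Phi z\|_1\le4\Gamma$. Every value of $z/\mu$ has the form $\iota(1-2\eta)^t2^i$ with an integer $i\ge0$. Hence
\[
2^i\le\frac{4\Gamma}{\iota\min\mu}\,e^{4\eta T}\le e^{17L+1},
\]
and there are at most $\ell=30L$ levels.

\emph{One iteration.} Define the gap $\Delta(x)=(Bx)^\top V^\circ-r^\top x$, which may have either sign and satisfies $|\Delta(x)|\le2\Gamma$. In case 1,
\[
\val_{w_j}(d_j)=(Bx)^\top W-r^\top x\ge\Delta(x)-\negl .
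\]
In case 2, $\val_{w_j}(d_j)$ is the gain of the returned plan, so it is at least $-\negl$. In both cases $\val_{w_j}(d_j)=r^\top d_j+\langle g_j,w_j\rangle$. Also $Bd_j=X^\top e_j$ for some vector $e_j$ with $\|e_j\|_1\le8\Gamma$.

Put $d=\sum_j\lambda_jd_j$. Choosing the worst $w$ in Lemma \ref{cert} gives
\begin{equation}\label{key}
r^\top d-e^L\|\Pi Bd\|\ \ge\ p\,\Delta(x)-\negl .
\end{equation}
Since $r^\top d\le4\Gamma^2$, it follows that $\|\Pi Bd\|\le\negl$. By (c), $\|(I-\Pi)Bd\|\le8\Gamma Te^{-L}$. Hence $\|Bd\|_1\le\negl$, with a bound independent of $t$, and (b) is preserved. Using \eqref{key} again,
\begin{equation}\label{contract}
\Delta(x+\eta d)\le(1-\eta p)\,\Delta(x)+\negl .
\end{equation}

For (a), note that $d_j\ge y_j-x$ in both cases. Thus, for each $j$,
\[
x+\eta d\ge(1-\eta)\Phi z+\eta\lambda_jy_j .
\]
This suffices if no new option is adopted. If query $j$ is adopted, then $\lambda_j\ge1/(2q)$, so $2\omega\le\eta\lambda_j$. By \eqref{contain}, the new vector $z'$ satisfies
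\[
\Phi'z'\le(1-2\eta)\Phi z+2\omega(y_j+\Phi z)\le x+\eta d .
\]
This completes the induction.

\emph{Counting iterations.} Let $T_1$ be the number of adoptions. The potential $\sum_s\mu(s)\ln(z(s)/\mu(s))$ starts at $\ln\iota$. By Jensen's inequality it never exceeds $\ln(4\Gamma)$. Each iteration lowers it by at most $4\eta$, and each adoption raises it by at least $\delta\ln2$. Therefore
\[
T_1\,\delta\ln2\le L+4\eta T\le\tfrac{17}{64}\,\delta T,
\]
so $T_1\le T/2$. At least half of the iterations have $p>1/2$, and \eqref{contract} gives
\[
\Delta(x)\le2\Gamma e^{-\eta T/4}+\negl\le\negl
\]
at the end. Summing over copies leaves $\Delta(x)$ unchanged. By \eqref{flow}, $(Bx)^\top(V^\circ-V^{\hat\pi})\le\negl$. Finally, (b) gives
\[
\xi^\top V^\circ-J(\hat\pi)\le\iota\Gamma+\negl\le\epsilon .
\]

\emph{Cost.} The cost of applying the exit option grows additively with each adoption, so it remains cheap. Since $\dim\cU$ is moderate, maintaining an orthonormal basis of $\cU$ is cheap. The number of queries is moderate, and each query is cheap.
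\end{proof}

\section{Examples}\label{s5}

\textbf{Weakly Coupled MDP with Unknown Clusters}: Suppose $\cS$ is divided into clusters of at least $|\cS|/m$ states each. Suppose that under one optimal policy, each $\tau$-step distribution is within $\ell_1$ distance $1/2$ of a mixture of the uniform distributions on the clusters. Let $\mu$ be uniform. A set of measure at most $1/(4m)$ then retains mass at most $3/4$ after $\tau$ steps, so this policy is $(\mu,4m\tau)$-covered. Theorem \ref{cover} solves the MDP in $N\poly(m,\tau,\log(2N\Gamma/\epsilon))$ operations without knowing the clusters. The transition rates between clusters may be arbitrarily small and of very different sizes.

\textbf{Actions That Destroy Aggregation}: Add to any MDP an action that stays in place. The policy that always takes it has $P^\pi=I$. Every encoding matrix with fewer than $|\cS|$ rows has the trivial error $\gamma^\tau$ for this policy, because a matrix at distance less than one from $I$ is invertible. So a condition imposed on all policies allows no compression here. The guarantees of Theorems \ref{main} and \ref{cover} are unaffected, since adding actions only enlarges the comparison class.

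\section{Conclusion}\label{s6}

We have shown that an encoding matrix need only describe one policy, and only to constant accuracy, for the performance of that policy to be matched in nearly linear time. The encoding error enters the running time and leaves no trace in the performance bound.

The result has three limitations. The polynomial has high degree and was not optimized, so the algorithm is not proposed for practical use. The analysis counts real arithmetic operations and does not treat rounding. Finally, the encoding matrix, or the distribution $\mu$, is part of the input. Whether nearly linear time is possible when an optimal policy is only promised to have some small encoding matrix remains open.

\end{document}
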